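# The cost of a fixed weight in sequential characterizations of approximate solutions in convex vector optimization with set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential Lagrange multiplier conditions of Sisarat, Wangkeeree and Tanaka use a sequence of constraint multipliers but a single weight for the objective. We determine how much faster their residual can decrease, relative to the norm of the multipliers, when the weight may vary too. We assume that the abstract constraint set is compact and that the objective is bounded on it up to the ordering cone. At an individual solution the gain can be arbitrarily large. At almost every boundary point of the upper image, a prescribed rate $\psi$ that varying weights achieve for all large multiplier bounds is also achieved by a fixed weight. If $\psi$ is achieved only along a sequence, a fixed weight achieves $\psi L(\psi)$ along a sequence, for any prescribed nonincreasing $L\ge1$ with $\int_0^1 d\rho/(\rho L(\rho))<\infty$. Examples with two linear objectives show that this integral test is exact for slowly varying $L$, and that a logarithmic loss is unavoidable for each power rate. For rates that depend on the point, the loss is almost everywhere at most a square root, and this exponent is optimal.

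**Keywords** Convex vector optimization problems with set-valued maps · Sequential Lagrange multiplier conditions · Scalarizations · Approximate weak Pareto optimal solutions · Lower bounds

**Mathematics Subject Classification** 90C29 · 90C46 · 90C25 · 26B25

## 1 Introduction

A convex program that satisfies no constraint qualification may have no Lagrange multiplier. Its solutions can still be characterized by sequences of multipliers that satisfy the optimality system with a vanishing residual; see, e.g., [10,18]. Such residuals also serve as termination criteria [1,4]. When exact multipliers are missing, the sequences are typically unbounded, so it matters how small a residual a multiplier of given norm can produce. We refer to [13] for recent quantitative results on unbounded multipliers in scalar problems.

In vector optimization there is a second dual variable, the weight that scalarizes the objective, and the literature treats it in two ways. In the approximate Karush–Kuhn–Tucker conditions of Giorgi, Jiménez and Novo [8], and in their nonsmooth extension by Tuyen, Yao and Wen [19], the weight changes along the sequence. For convex problems with set-valued maps, Sisarat, Wangkeeree and Tanaka [17] characterized approximate weak Pareto optimal solutions with one fixed weight. These characterizations are qualitative. They do not say whether fixing the weight forces larger multipliers, and we know of no earlier comparison of this kind.

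The purpose of this work is to find how far the conditions of [17] can be improved by letting the weight vary, with all other terms left as they are. Let $g_M$ and $h_M$ be the best residuals obtainable from multipliers of norm at most $M$, with a varying and a fixed weight respectively. At one solution, $g_M$ can decrease arbitrarily fast while $h_M$ decreases arbitrarily slowly. Under the boundedness assumption (B) below, we show that such solutions are exceptional. For a prescribed rate $\psi$, the relation $g_M=O(\psi(M))$ implies $h_M=O(\psi(M))$ at almost every boundary point of the upper image. No smoothness or curvature is required.

A sequential condition, however, needs a small residual only along some sequence of values of $M$. In this regime varying weights can be better at almost every solution. Our main result is an integral test for the size of the gain, exact among slowly varying factors, which resembles Khintchine's test in Diophantine approximation. For each $\alpha>0$ we also construct a problem in which, at almost every solution, varying weights reach $O(M^{-\alpha})$ along a sequence, while no fixed weight reaches $O(M^{-\alpha}\log M)$ along any sequence.

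The upper bounds use the injectivity of interpolated monotone maps, an idea from McCann's displacement interpolation [14]. Related measure estimates for faces of convex sets and functions are due to Larman [12] and to Caravenna and Daneri [3]. The lower bounds use polygons circumscribed about a parabola, together with a Borel–Cantelli lemma of the type proved by Philipp [15].

Section 2 fixes the setting and computes the two residuals. Section 3 contains the upper bounds, and Sect. 4 the constructions. Section 5 gives the conclusions.

## 2 Preliminaries

We use the standard notation of convex analysis [16]. In particular, $K^+$ is the dual cone of $K$, $\partial_\epsilon f$ is the $\epsilon$-subdifferential, and $N_C^\epsilon:=\partial_\epsilon\delta_C$. We write $[a]_+:=\max\{a,0\}$, and $|E|$ for the Lebesgue measure of a set $E$. Let $f,f_1,f_2$ be proper lower semicontinuous convex functions, finite at $\bar x$. Then (see [9] and [2], respectively)

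$$\operatorname{epi}f^*=\bigcup_{\epsilon\ge0}\{(u,\langle u,\bar x\rangle+\epsilon-f(\bar x)):u\in\partial_\epsilon f(\bar x)\},\tag{1}$$

$$\operatorname{epi}(f_1+f_2)^*=\operatorname{cl}(\operatorname{epi}f_1^*+\operatorname{epi}f_2^*).\tag{2}$$

Let $K\subseteq\mathbb R^p$, $p\ge2$, be a pointed closed convex cone with nonempty interior. Let $S\subseteq\mathbb R^m$ be a closed convex cone and $C\subseteq\mathbb R^n$ a closed convex set. For $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $G:\mathbb R^n\rightrightarrows\mathbb R^m$, consider

$$\min\nolimits_K F(x)\quad\text{subject to}\quad x\in A:=\{x\in C:G(x)\cap-S\ne\emptyset\}.\tag{P}$$

The marginal functions are $\varphi_{\lambda\circ F}(x):=\inf_{y\in F(x)}\langle\lambda,y\rangle$ and $\varphi_{\mu\circ G}(x):=\inf_{z\in G(x)}\langle\mu,z\rangle$. We keep the hypotheses of [17]:

- $\Omega:=A\cap\operatorname{dom}F$ is nonempty, and the maps $F+K$ and $G+S$ have convex graphs.
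- The marginal functions are proper and lower semicontinuous for all $\lambda\in K^+$ and $\mu\in S^+$.
- **(A)** Either $G$ has compact values, or each nonempty $G(x)$ contains a point $z$ with $\varphi_{\mu\circ G}(x)=\langle\mu,z\rangle$ for all $\mu\in S^+$.

Throughout the paper we also assume:

- **(B)** $C$ is compact, and there is a bounded set $Y\subseteq\mathbb R^p$ such that $F(x)\subseteq(F(x)\cap Y)+K$ for all $x\in C$.

Examples 1 and 2 of [17] satisfy (B).

The *upper image* of (P) is the convex set $P:=F(\Omega)+K$. Let $\theta\in K$, $\bar x\in A$ and $\bar y\in F(\bar x)$, and put $q:=\bar y-\theta$. The pair $(\bar x,\bar y)$ is a *$\theta$-weak Pareto optimal solution* if $q\notin F(\Omega)+\operatorname{int}K=\operatorname{int}P$.

Fix a unit vector $e\in\operatorname{int}K$ and a positive number $R\ge\operatorname{diam}C$. A *weight* is an element of $\Lambda:=\{\lambda\in K^+:\langle\lambda,e\rangle=1\}$. A *certificate* consists of $\lambda\in\Lambda$, $\mu\in S^+$, numbers $\epsilon,\eta,\zeta\ge0$, and vectors

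$$u\in\partial_\epsilon\varphi_{\lambda\circ F}(\bar x),\qquad v\in\partial_\eta\varphi_{\mu\circ G}(\bar x),\qquad w\in N_C^\zeta(\bar x).$$

Its *residual* is $R\|u+v+w\|+|\Delta|$, where

$$\Delta:=\epsilon+\eta+\zeta-\varphi_{\mu\circ G}(\bar x)-\varphi_{\lambda\circ F}(\bar x)+\langle\lambda,q\rangle.$$

In this language, the result under study reads as follows.

**Theorem 1** [17, Theorem 2] *The pair $(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there is a sequence of certificates with a common weight whose residuals tend to zero.*

To compute the best residual, let $\nu(x):=\operatorname{dist}(0,G(x)+S)$ and $X:=C\cap\operatorname{dom}F\cap\operatorname{dom}G$. For $M\ge0$, the dual formula for the distance to a convex set gives

$$M\nu(x)=\max\{\varphi_{\mu\circ G}(x):\mu\in S^+,\ \|\mu\|\le M\}\qquad(x\in\operatorname{dom}G).\tag{3}$$

The function $\nu$ is convex and lower semicontinuous. Hence

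$$P_M:=\bigcup_{x\in X}\big(F(x)+M\nu(x)e+K\big)$$

is a convex set. It contains $P$ and decreases as $M$ increases.

**Lemma 1** *The infimum of the residuals of the certificates with a given weight $\lambda$ and with $\|\mu\|\le M$ is*

$$\Big[\langle\lambda,q\rangle-\inf_{y\in P_M}\langle\lambda,y\rangle\Big]_+.$$

*Proof* Fix $\mu\in S^+$, and let $f:=\varphi_{\lambda\circ F}+\varphi_{\mu\circ G}+\delta_C$. The value $V(\mu):=\min f$ is finite because $C$ is compact. Put $\beta:=[\langle\lambda,q\rangle-V(\mu)]_+$.

The sum of the three subgradient inequalities of a certificate is

$$f(x)\ge\langle\lambda,q\rangle-\Delta+\langle u+v+w,x-\bar x\rangle\qquad(x\in C).$$

So the residual is at least $\beta$.

Conversely, $(0,\beta-\langle\lambda,q\rangle)\in\operatorname{epi}f^*$. By (1) and (2), this point is a limit of points

$$\big(u+v+w,\ \langle u+v+w,\bar x\rangle+\Delta-\langle\lambda,q\rangle\big)$$

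arising from certificates with the given $\lambda$ and $\mu$. Their residuals tend to $\beta$.

It remains to maximize $V(\mu)$ over the compact convex set $\{\mu\in S^+:\|\mu\|\le M\}$. For $x\in X$, the function $\varphi_{\lambda\circ F}(x)+\varphi_{\mu\circ G}(x)$ is finite, convex in $x$, and concave and upper semicontinuous in $\mu$. The minimax theorem [6] and (3) give

$$\max_\mu V(\mu)=\inf_{x\in X}\big(\varphi_{\lambda\circ F}(x)+M\nu(x)\big)=\inf_{y\in P_M}\langle\lambda,y\rangle.\qquad\square$$

By (A), the zeros of $\nu$ in $C$ form the set $A$. Compactness of $C$ therefore gives $\inf_{P_M}\langle\lambda,\cdot\rangle\to\inf_P\langle\lambda,\cdot\rangle$ as $M\to\infty$. If $q\notin\operatorname{cl}P$, a strictly separating weight makes the infimum in Lemma 1 zero for large $M$. Thus only the case $q\in\operatorname{bd}P$ needs to be studied.

Choose orthonormal coordinates $(t,a)\in\mathbb R^{p-1}\times\mathbb R$ in which $e=(0,1)$, and set

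$$\Phi(t):=\inf\{a:(t,a)\in P\},\qquad\Phi_M(t):=\inf\{a:(t,a)\in P_M\}.$$

These are finite convex functions, $\Phi_M\le\Phi$, and $\operatorname{bd}P$ is the graph of $\Phi$. If $\xi$ is a subgradient of either function, then $(-\xi,1)\in\Lambda$, since $P+K=P$ and $P_M+K=P_M$. In particular, $\Phi$ is Lipschitz. So "almost every $t$" means the same as "almost every point of $\operatorname{bd}P$" with respect to surface measure.

For $q=(t,\Phi(t))$ and $\lambda=(-\xi,1)\in\Lambda$, the quantity in Lemma 1 equals

$$\sup_s\big\{\Phi(t)+\langle\xi,s-t\rangle-\Phi_M(s)\big\}.\tag{4}$$

Let $B\subseteq\mathbb R^{p-1}$ be any closed ball of positive radius containing the projection of $Y$. By (B), we have $P_M=(P_M\cap(B\times\mathbb R))+K$. Hence the supremum in (4) may be restricted to $s\in B$. Since $B$ can be enlarged, it suffices to prove almost-everywhere statements inside $B$.

Taking $s=t$ shows that (4) is at least

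$$g_M(t):=\Phi(t)-\Phi_M(t),$$

and equality holds for $\xi\in\partial\Phi_M(t)$. Thus **$g_M(t)$ is the best residual when the weight may vary with $M$.**

Let $\mathcal D$ be the set of differentiability points of $\Phi$. It is a Borel set of full measure, and $\nabla\Phi$ is continuous on it [16, Theorem 25.5]. For $t\in\mathcal D$, put

$$\ell_t(s):=\Phi(t)+\langle\nabla\Phi(t),s-t\rangle.$$

If (4) tends to zero for a fixed $\xi$, then $\xi\in\partial\Phi(t)$. So $(-\nabla\Phi(t),1)$ is the only weight that can occur in Theorem 1, and **the best residual with a fixed weight is**

$$h_M(t):=\sup_{s\in B}\big\{\ell_t(s)-\Phi_M(s)\big\}.$$

We have $0\le g_M(t)\le h_M(t)$, and both quantities decrease to zero as $M\to\infty$. The function $g_M$ is continuous, and $h_M$ is lower semicontinuous on $\mathcal D$.

A *rate* is a continuous strictly decreasing function $\psi:[1,\infty)\to(0,\infty)$ that tends to zero. A *loss function* is a nonincreasing function $L:(0,\infty)\to[1,\infty)$. All limits in $M$ are taken as $M\to\infty$.

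## 3 Upper bounds for the cost of a fixed weight

If $h_M(t)$ is large, then $g_M$ grows as one moves from $t$ toward a maximizing point $s$. Indeed, $\Phi\ge\ell_t$ and $\Phi_M$ is convex, so for $t\in\mathcal D$ and $\tau\in[0,1]$,

$$g_M((1-\tau)t+\tau s)\ge(1-\tau)g_M(t)+\tau\big(\ell_t(s)-\Phi_M(s)\big).\tag{5}$$

The first lemma shows that a short move of this kind loses little measure, even though the target $s$ depends on $t$.

**Lemma 2** *Let $s_1,\dots,s_k\in B$, $\beta_1,\dots,\beta_k\in\mathbb R$ and $0<\tau<1$. For $t\in\mathcal D$, let $i(t)$ be the least index maximizing $\ell_t(s_i)-\beta_i$, and put*

$$T(t):=(1-\tau)t+\tau s_{i(t)}.$$

*Then $|T(E)|=(1-\tau)^{p-1}|E|$ for every Borel set $E\subseteq\mathcal D$.*

*Proof* On each Borel set $\{t:i(t)=i\}$, the map $T$ is a homothety of ratio $1-\tau$. It suffices to show that the images of these sets are disjoint. If $i(t)=i<j=i(t')$, then

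$$\langle\nabla\Phi(t),s_i-s_j\rangle\ge\beta_i-\beta_j>\langle\nabla\Phi(t'),s_i-s_j\rangle.$$

Together with the monotonicity of $\nabla\Phi$, this gives

$$\langle\nabla\Phi(t)-\nabla\Phi(t'),T(t)-T(t')\rangle>0.$$

Hence $T(t)\ne T(t')$. □

The next inequality has a constant that does not depend on the shape of $P$.

**Lemma 3** *For all $M\ge0$, $\rho>0$ and $N\ge1$,*

$$\big|\{t\in B\cap\mathcal D:g_M(t)\le\rho,\ h_M(t)>N\rho\}\big|\le\frac{p-1}{N}\,|B|.$$

*Proof* We may assume $N>1$. Put $\tau:=1/N$, denote the set in question by $E$, and let $U:=\{t\in B:g_M(t)>\rho\}$. Choose a dense sequence $\{s_i\}$ in $B$, and set

$$E_k:=\Big\{t\in B\cap\mathcal D:(1-\tau)g_M(t)+\tau\max_{i\le k}\big(\ell_t(s_i)-\Phi_M(s_i)\big)>\rho\Big\}.$$

Apply Lemma 2 with $\beta_i:=\Phi_M(s_i)$, $i\le k$. By (5), $T(E_k)\subseteq U$, and so $(1-\tau)^{p-1}|E_k|\le|U|$.

The sets $E_k$ increase to $\{t\in B\cap\mathcal D:(1-\tau)g_M(t)+\tau h_M(t)>\rho\}$. This set contains the disjoint sets $E$ and $U\cap\mathcal D$. Therefore $(1-\tau)^{p-1}(|E|+|U|)\le|U|$, and

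$$|E|\le\big(1-(1-\tau)^{p-1}\big)(|E|+|U|)\le(p-1)\tau|B|.\qquad\square$$

We first treat rates that hold for all large multiplier bounds.

**Theorem 2** *Let* (P) *satisfy the assumptions of Sect. 2, and let $\psi$ be a rate. For almost every $t$,*

$$g_M(t)=O(\psi(M))\quad\Longrightarrow\quad h_M(t)=O(\psi(M)).$$

*Proof* For a positive integer $c$, consider the compact set

$$Z:=\{t\in B:g_M(t)\le c\psi(M)\text{ for all }M\ge c\}.$$

It suffices to show, for each $c$, that the Borel set

$$E:=\Big\{t\in Z\cap\mathcal D:\sup_{M\ge c}h_M(t)/\psi(M)=\infty\Big\}$$

is null. Let $E'\subseteq E$ be nonempty and compact, and let $0<\tau<1$.

For each $t\in E'$ there are $M\ge c$ and $s\in B$ with $\ell_t(s)>\Phi_M(s)+c\psi(M)/\tau$. This inequality persists in a neighborhood of $t$ in $\mathcal D$. By compactness, there are finitely many pairs $(M_i,s_i)$ such that

$$\max_i\big(\ell_t(s_i)-\beta_i\big)>0\quad(t\in E'),\qquad\text{where }\beta_i:=\Phi_{M_i}(s_i)+\frac{c\psi(M_i)}{\tau}.$$

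Let $T$ be the corresponding map of Lemma 2. For $t\in E'$ and $i=i(t)$, inequality (5) gives $g_{M_i}(T(t))>c\psi(M_i)$. Hence $T(t)\notin Z$, and so

$$(1-\tau)^{p-1}|E'|\le\big|\{s:0<\operatorname{dist}(s,Z)\le\tau\operatorname{diam}B\}\big|.$$

The sets on the right are bounded and decrease to the empty set as $\tau\downarrow0$. Thus $|E'|=0$, and inner regularity gives $|E|=0$. □

For rates that hold only along a sequence, we allow a loss.

**Theorem 3** *Let* (P) *satisfy the assumptions of Sect. 2. Let $\psi$ be a rate and $L$ a loss function with*

$$\int_0^1\frac{d\rho}{\rho L(\rho)}<\infty.\tag{6}$$

*Then, for almost every $t$,*

$$\liminf\frac{g_M(t)}{\psi(M)}<\infty\quad\Longrightarrow\quad\liminf\frac{h_M(t)}{\psi(M)L(\psi(M))}<\infty.\tag{7}$$

*Proof* For large $k$, define $M_k$ by $\psi(M_k)=2^{-k}$, and put $N_k:=L(2^{-k})$. By (6), $\sum1/N_k<\infty$.

Fix a positive integer $c$. By Lemma 3 and the Borel–Cantelli lemma, almost every $t\in B$ satisfies, for all large $k$,

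$$g_{M_k}(t)\le c2^{1-k}\quad\Longrightarrow\quad h_{M_k}(t)\le c2^{1-k}N_k.$$

Suppose that such a point has $g_M(t)\le c\psi(M)$ for arbitrarily large $M$. If such an $M$ lies in $(M_{k-1},M_k]$, then $g_{M_k}(t)\le g_M(t)\le c2^{1-k}$. Hence $h_{M_k}(t)\le2c\,\psi(M_k)L(\psi(M_k))$ for infinitely many $k$. Taking the union of the exceptional sets over $c$ completes the proof. □

**Corollary 1** *Under the assumptions of Sect. 2, for almost every $t$ the quotients $-\log g_M(t)/\log M$ and $-\log h_M(t)/\log M$ have the same lower limit and the same upper limit in $[0,\infty]$.*

*Proof* Apply Theorems 2 and 3 to the rates $M^{-\alpha}$ with rational $\alpha>0$, and to $L(\rho):=1+[\log(1/\rho)]_+^2$. The reverse inequalities follow from $g_M\le h_M$. □

The exceptional sets in Theorems 2 and 3 depend on $\psi$. The following weaker estimate covers all rates at once.

**Theorem 4** *Under the assumptions of Sect. 2, for almost every $t$ there is $c(t)<\infty$ such that $h_M(t)\le c(t)\sqrt{g_M(t)}$ for all $M\ge0$.*

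*Proof* By Alexandrov's theorem [5, Sect. 6.4], a finite convex function has a second-order expansion almost everywhere. So for almost every $t\in B$ there is $\kappa\ge0$ with

$$\Phi(t')\le\ell_t(t')+\kappa\|t'-t\|^2\quad\text{whenever }\|t'-t\|\le\operatorname{diam}B.$$

Let $0<\tau\le1$ and suppose that $g_M(t)\le\tau^2$. For $s\in B$, put $t':=t-\tau(s-t)$, so that $(1+\tau)t=t'+\tau s$. Convexity of $\Phi_M-\ell_t$ gives

$$\tau\big(\ell_t(s)-\Phi_M(s)\big)\le(1+\tau)g_M(t)+\Phi_M(t')-\ell_t(t')\le\big(2+\kappa(\operatorname{diam}B)^2\big)\tau^2.$$

Dividing by $\tau$ and taking the infimum over the admissible $\tau$ proves the estimate when $g_M(t)\le1$. If $g_M(t)>1$, use $h_M(t)\le h_0(t)<\infty$. □

## 4 Lower bounds for the cost of a fixed weight

Let $I:=[-\frac12,\frac12]$. By a *planar problem* we mean (P) with $n=p=2$, $m=1$, $\theta=0$, $e=(0,1)$, and

$$K:=\{(t,a):a\ge|t|\},\quad S:=\mathbb R_+,\quad C:=I\times[-1,1],\quad F(x):=\{x\},\quad G(x):=\{\nu(x)\},$$

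where $\nu:\mathbb R^2\to\mathbb R_+$ is convex and vanishes somewhere on $C$. Since $K$ is a rotated orthant, this is a problem with two linear objectives and one continuous convex inequality. It satisfies all the assumptions of Sect. 2.

The following lemma builds a planar problem from an increasing sequence of convex functions.

**Lemma 4** *Let $\Psi_j:I\to[-1,1]$ be convex $1$-Lipschitz functions increasing pointwise to $\Psi$, and let $1\le M_1<M_2<\cdots\to\infty$. There is a planar problem whose weak Pareto optimal points form the graph of $\Psi$, such that $\Phi=\Psi$ on $I$ and, for $t\in I$,*

$$g_{M_j}(t)\le\Psi(t)-\Psi_j(t),\qquad g_M(t)\ge\Big(1-\frac{M}{M_{j+1}}\Big)\big(\Psi(t)-\Psi_j(t)\big).\tag{8}$$

*Proof* Extend $\Psi_j$ to a convex $1$-Lipschitz function on $\mathbb R$ by the formula $\min_{s\in I}(\Psi_j(s)+|t-s|)$, and define

$$\nu(t,a):=\sup_j\frac{[\Psi_j(t)-a]_+}{M_j}.$$

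This function is finite and convex, and $A=\{(t,a):t\in I,\ \Psi(t)\le a\le1\}$. Since $\Psi$ is $1$-Lipschitz, we have $\Phi=\Psi$ on $I$, and $A\cap\operatorname{bd}P$ is the graph of $\Psi$.

Every point $x+M_j\nu(x)e$ belongs to $\operatorname{epi}\Psi_j$, and $\operatorname{epi}\Psi_j+K=\operatorname{epi}\Psi_j$. Hence $\Phi_{M_j}\ge\Psi_j$, which is the first inequality.

For the second, take $x:=(t,\Psi_j(t))\in C$. The first $j$ terms in the definition of $\nu(x)$ vanish, so $\nu(x)\le(\Psi(t)-\Psi_j(t))/M_{j+1}$. Now use $\Phi_M(t)\le\Psi_j(t)+M\nu(x)$. □

Our main examples have $\Psi(t)=t^2$ and

$$\Psi_j(t):=\max_{z\in Z_j}(2zt-z^2)-r_j=t^2-\operatorname{dist}(t,Z_j)^2-r_j.\tag{9}$$

Here $Z_j\subseteq I$ is closed and contains $\pm\frac12$, and $0\le r_j\le\frac12$. These functions are convex and $1$-Lipschitz, with values in $[-1,1]$.

**Lemma 5** *Suppose that the functions* (9) *increase to $t^2$, and consider the problem of Lemma 4. Let $t$ belong to a component of $I\setminus Z_j$ of length $\sigma$, and put $d:=\operatorname{dist}(t,Z_j)$. Then:*

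(i) $g_{M_j}(t)\le d^2+r_j$;

(ii) $h_M(t)\ge\sigma d/4$ *for* $M\le(d/\sigma)M_{j+1}$;

(iii) $h_M(t)\ge g_M(t)\ge r_j/2$ *for* $M\le M_{j+1}/2$.

*Proof* Statements (i) and (iii) follow from (8). For (ii), let $s$ be the midpoint of the component. Then $|s-t|=\sigma/2-d$, and (8) gives

$$h_M(t)\ge g_M(s)-(s-t)^2\ge\Big(1-\frac d\sigma\Big)\frac{\sigma^2}{4}-\Big(\frac\sigma2-d\Big)^2=\frac34\sigma d-d^2\ge\frac{\sigma d}{4}.\qquad\square$$

The bound in (i) is quadratic in $d$, whereas the bound in (ii) is linear. To exploit this, we need to know how closely a typical point approaches a dyadic grid. The answer is classical (cf. [15]), and we include the short proof.

**Lemma 6** *Let $\sigma_1>\sigma_2>\cdots$ be negative integer powers of $2$. Let $a_j,b_j\in(0,1]$ satisfy $\sum a_j=\infty$ and $\sum b_j<\infty$. For almost every $t\in I$,*

$$\operatorname{dist}(t,\sigma_j\mathbb Z)\le a_j\sigma_j\ \text{ for infinitely many }j,\qquad\operatorname{dist}(t,\sigma_j\mathbb Z)\ge b_j\sigma_j\ \text{ for all large }j.$$

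*Proof* The second inequality fails on a set of measure at most $2b_j$, so the Borel–Cantelli lemma applies.

For the first, let $E_j$ be the set of $t\in I$ for which the fractional part of $t/\sigma_j$ is at most $a_j$. Then $|E_j|=a_j$. For $i<j$, counting periods of length $\sigma_j$ gives

$$|E_i\cap E_j|\le\frac1{\sigma_i}\Big(\frac{a_i\sigma_i}{\sigma_j}+1\Big)a_j\sigma_j\le a_ia_j+2^{i-j}a_j.$$

Thus $\sum_{j\le k}\mathbf 1_{E_j}$ has mean $\sum_{j\le k}a_j$ and variance at most three times its mean. By Chebyshev's inequality it tends to infinity in measure. Being monotone in $k$, it tends to infinity almost everywhere. □

We can now show that condition (6) is necessary.

**Theorem 5** *Let $L$ be a loss function for which* (6) *fails. Assume that $L$ is slowly varying, that is, $L(\rho/2)/L(\rho)\to1$ as $\rho\downarrow0$. Then there are a planar problem and a rate $\psi$ such that the weak Pareto optimal points are $(t,t^2)$, $t\in I$, and for almost every $t\in I$,*

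$$\liminf\frac{g_M(t)}{\psi(M)}\le1,\qquad\lim\frac{h_M(t)}{\psi(M)L(\psi(M))}=\infty.$$

*Proof* Put $L_j:=L(8^{-j})$. Since (6) fails, $\sum1/L_j=\infty$. Define

$$Q_j:=1+\sum_{i=1}^j\frac1{L_i},\qquad a_j:=\frac1{L_jQ_j},\qquad b_j:=\frac1{L_jQ_j^{3/2}},\qquad\rho_j:=4^{-j}a_j^2.$$

By the Abel–Dini theorem [11, §39], $\sum a_j=\infty$ and $\sum b_j<\infty$. The sequence $\{a_j\}$ decreases, and slow variation gives $a_{j+1}/a_j\to1$. Hence, for large $j$,

$$\rho_j\ge8^{-j},\qquad\rho_{j-1}\le5\rho_j.\tag{10}$$

Use (9) with $Z_j:=2^{-j}\mathbb Z\cap I$ and $r_j:=0$. The grids are nested, so $\Psi_j$ increases to $t^2$. Apply Lemma 4 with $M_1:=1$ and $M_{j+1}:=M_j/b_j$. Let $\psi$ be the piecewise affine rate with $\psi(M_j)=\rho_j$.

Take $t$ as in Lemma 6, with $\sigma_j=2^{-j}$. Lemma 5(i) gives $g_{M_j}(t)\le\rho_j$ for infinitely many $j$, which proves the first assertion.

For all large $j$, Lemma 5(ii) applies to $M_j=b_jM_{j+1}$ and gives

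$$h_{M_j}(t)\ge\tfrac14\,4^{-j}b_j=\tfrac14\rho_jL_jQ_j^{1/2}.$$

If $M_{j-1}\le M\le M_j$, then $h_M(t)\ge h_{M_j}(t)$, while (10) gives $\psi(M)L(\psi(M))\le5\rho_jL_j$. The second quotient in the theorem is therefore at least $Q_j^{1/2}/20$, which tends to infinity. □

**Corollary 2** *Let $L$ be a slowly varying loss function. Implication* (7) *holds almost everywhere, for every rate and every problem satisfying the assumptions of Sect. 2, if and only if* (6) *holds.*

*Proof* Combine Theorems 3 and 5. □

The rate in Theorem 5 is chosen together with the problem. We show next that a logarithmic loss also occurs for any given power rate.

**Theorem 6** *For every $\alpha>0$ there is a planar problem whose weak Pareto optimal points are $(t,t^2)$, $t\in I$, such that for almost every $t\in I$,*

$$\liminf M^\alpha g_M(t)\le5,\qquad\lim\frac{M^\alpha h_M(t)}{\log M}=\infty.$$

*Proof* Put $\gamma:=2+2/\alpha$, and for large $j$ define

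$$M_j:=(j!)^\gamma,\quad r_j:=M_j^{-\alpha},\quad a_j:=\frac1{j\log j\,\log\log j},\quad b_j:=\frac{a_j}{\sqrt{\log\log j}}.$$

Then $\sum a_j=\infty$ and $\sum b_j<\infty$. Let $\sigma_j$ be the integer power of $2$ with

$$\sqrt{r_j}/a_j\le\sigma_j<2\sqrt{r_j}/a_j.$$

We have $\sigma_{j+1}/\sigma_j\to0$. After discarding finitely many indices, $\{\sigma_j\}$ is strictly decreasing, $\sigma_j,r_j\le\frac12$, and $j^{-2}\le b_j\le a_j\le1$. The functions (9) with $Z_j:=\sigma_j\mathbb Z\cap I$ then increase to $t^2$. Apply Lemma 4, and take $t$ as in Lemma 6.

For infinitely many $j$, Lemma 5(i) gives

$$g_{M_j}(t)\le a_j^2\sigma_j^2+r_j\le5M_j^{-\alpha}.$$

Now let $j$ be large and $M_j/2\le M\le M_{j+1}/2$. Then $\log M=O(j\log j)$. If $M\le b_jM_{j+1}$, Lemma 5(ii) gives

$$M^\alpha h_M(t)\ge\frac{2^{-\alpha}}{r_j}\cdot\frac{\sigma_j^2b_j}{4}\ge2^{-\alpha-2}\frac{b_j}{a_j^2}=2^{-\alpha-2}\,j\log j\,\sqrt{\log\log j}.$$

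If $M>b_jM_{j+1}$, Lemma 5(iii) gives

$$M^\alpha h_M(t)\ge\tfrac12\big(b_j(j+1)^\gamma\big)^\alpha\ge\tfrac12j^2.$$

In both cases the lower bound, divided by $j\log j$, tends to infinity. □

**Remark 1** For $\psi(M)=M^{-\alpha}$ and any $\delta>0$, Theorem 3 bounds the loss by $\log M\,(\log\log M)^{1+\delta}$. So Theorem 6 is optimal up to a power of $\log\log M$. We have not determined the exact threshold for an individual power rate.

The exponent in Theorem 4 is also optimal, even if the fixed weight is allowed much larger multipliers.

**Theorem 7** *Let $\Theta:[1,\infty)\to[1,\infty)$ be any function with $\Theta(M)\ge M$. There is a planar problem whose weak Pareto optimal points are $(t,t^2)$, $t\in I$, such that for almost every $t\in I$ and every $\beta>\frac12$,*

$$\limsup\frac{h_{\Theta(M)}(t)}{g_M(t)^\beta}=\infty.$$

*Proof* Let $\sigma_k:=2^{-k!}$ for $k\ge1$, so that $\sigma_{k+1}=\sigma_k^{k+1}$. Enumerate lexicographically, by an index $j$, the integer pairs $(k,i)$ with $0\le i\le\sigma_k/(2\sigma_{k+1})$. For the pair with index $j$, put

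$$Z_j:=\{z\in I:\operatorname{dist}(z,\sigma_k\mathbb Z)\le i\sigma_{k+1}\},\qquad r_j:=\sigma_{k+1}^2,\qquad M_{j+1}:=\frac{\Theta(M_j)}{\sigma_{k+1}},$$

starting from $M_1:=1$.

For fixed $k$, the functions (9) increase with $i$, and the last one is $t^2-\sigma_{k+1}^2$. The first function for $k+1$ is at least

$$t^2-\tfrac14\sigma_{k+1}^2-\sigma_{k+2}^2\ge t^2-\sigma_{k+1}^2.$$

So the whole sequence increases to $t^2$, and Lemma 4 applies. By (8), $g_M>0$ on $I$ for every $M$.

For almost every $t\in I$ and all large $k$,

$$\sigma_k^2\le\operatorname{dist}(t,\sigma_k\mathbb Z)\le\tfrac12\sigma_k-\sigma_k^2,$$

because these inequalities fail on a set of measure at most $4\sigma_k$. For such $t$ and $k$, choose $i$ so that

$$\sigma_{k+1}\le\operatorname{dist}(t,Z_j)<2\sigma_{k+1}.$$

The component of $I\setminus Z_j$ containing $t$ has length between $2\sigma_k^2$ and $1$. Since $\Theta(M_j)=\sigma_{k+1}M_{j+1}$, Lemma 5 gives

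$$g_{M_j}(t)\le5\sigma_{k+1}^2,\qquad h_{\Theta(M_j)}(t)\ge\tfrac12\sigma_k^2\sigma_{k+1}=\tfrac12\sigma_{k+1}^{1+2/(k+1)}.$$

Letting $k\to\infty$ proves the claim. □

Our last example shows that the exceptional sets in Sect. 3 cannot be removed, even at points where the weight is unique and lies in $\operatorname{int}K^+$.

**Example 1** Let $\psi$ and $\omega$ be arbitrary rates. We construct a planar problem with $0\in\mathcal D$ and

$$g_M(0)\le\psi(M),\qquad h_M(0)\ge\omega(M)\qquad\text{for all large }M.$$

Put

$$t_j:=\min\{\tfrac12,\psi(2^{j+1})\},\qquad\sigma_j:=\min\{1,4\omega(2^{j-1})\},\qquad c_j:=\sigma_j-\sigma_{j+1}.$$

Apply Lemma 4 with $M_j:=2^j$ and

$$\Psi_j(t):=\sum_{i<j}c_i[-t-t_i]_++\sum_{i\ge j}c_i(-t-t_i).$$

Its hypotheses hold because $c_i\ge0$, $\sum c_i\le1$ and $0<t_i\le\frac12$. The limit $\Psi(t)=\sum_ic_i[-t-t_i]_+$ vanishes for $t\ge0$, and

$$0\le\Psi(t)\le|t|\sum_{i:\,t_i<|t|}c_i=o(|t|).$$

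Thus $\ell_0=0$, and the unique weight at the solution $(0,0)$ is $e$.

We have $\Psi(0)-\Psi_j(0)\le t_j$ and $\Psi(\frac12)-\Psi_j(\frac12)\ge\sigma_j/2$. For large $j$ and $2^{j-1}\le M\le2^j$, the inequalities (8) therefore give

$$g_M(0)\le t_{j-1}\le\psi(M),\qquad h_M(0)\ge g_M(\tfrac12)\ge\tfrac14\sigma_j\ge\omega(M).\qquad\square$$

## 5 Conclusions

Under the boundedness assumption (B), we have measured what the sequential conditions of [17] give up by using one weight. At a single solution the loss can be arbitrarily large. At almost every boundary point of the upper image, it depends on the kind of rate considered. There is no loss of order for a prescribed rate that holds for all large multiplier bounds. For prescribed rates along sequences, the slowly varying loss factors that always suffice are exactly those satisfying (6). For rates that depend on the point, the optimal exponent is $\frac12$. All the lower bounds already occur with two variables, two linear objectives and one continuous convex constraint.

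## References

1. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
2. Boţ, R.I.: Conjugate Duality in Convex Optimization. Springer, Berlin (2010)
3. Caravenna, L., Daneri, S.: The disintegration of the Lebesgue measure on the faces of a convex function. J. Funct. Anal. **258**, 3604–3661 (2010)
4. Dutta, J., Deb, K., Tulshyan, R., Arora, R.: Approximate KKT points and a proximity measure for termination. J. Glob. Optim. **56**, 1463–1499 (2013)
5. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
6. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
7. Fang, D.H., Li, C., Ng, K.F.: Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming. SIAM J. Optim. **20**, 1311–1332 (2009)
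8. Giorgi, G., Jiménez, B., Novo, V.: Approximate Karush–Kuhn–Tucker condition in multiobjective optimization. J. Optim. Theory Appl. **171**, 70–89 (2016)
9. Jeyakumar, V.: Asymptotic dual conditions characterizing optimality for infinite convex programs. J. Optim. Theory Appl. **93**, 153–165 (1997)
10. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. **14**, 534–547 (2003)
11. Knopp, K.: Theory and Application of Infinite Series. Blackie, London (1951)
12. Larman, D.G.: On a conjecture of Klee and Martin for convex bodies. Proc. Lond. Math. Soc. (3) **23**, 668–682 (1971)
13. Lu, X., Su, C., Tan, Z.: Essential multiplier methods for degenerate convex constraint representations. arXiv:2612.42148
14. McCann, R.J.: A convexity principle for interacting gases. Adv. Math. **128**, 153–179 (1997)
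15. Philipp, W.: Some metrical theorems in number theory. Pac. J. Math. **20**, 109–127 (1967)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Sisarat, N., Wangkeeree, R., Tanaka, T.: Sequential characterizations of approximate solutions in convex vector optimization problems with set-valued maps. J. Glob. Optim. **77**, 273–287 (2020)
18. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
19. Tuyen, N.V., Yao, J.-C., Wen, C.-F.: A note on approximate Karush–Kuhn–Tucker conditions in locally Lipschitz multiobjective optimization. Optim. Lett. **13**, 163–174 (2019)
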